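# Limit laws of the quadratic error of orthogonal series density estimates in an arbitrary basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the integrated squared error of the orthogonal series estimate of a density $f$, with $q_n\to\infty$ terms. For bounded $f$, any complete orthonormal basis and $q_n=O(n)$, we show that under any norming the limit laws of $S_n$ are those of an explicit sum of i.i.d. variables plus an independent normal variable. The laws that occur along subsequences, as the basis and $q_n$ vary, are exactly the infinitely divisible laws without negative jumps. For any square integrable $f$ under which the basis functions have finite variance, and any $q_n=o(n^2)$, we give a necessary and sufficient condition for asymptotic normality with Ghorai's norming and centring at the mean. For Legendre series with $q_n=O(n)$ and densities with a mild power singularity at an endpoint, we find the exact order of $q_n$ at which the normal limit gives way to a stable one.

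*Key words and phrases:* orthogonal series density estimate, integrated squared error, infinitely divisible law, normal convergence criterion.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f\in L_2(J)$, where $J$ is a bounded or unbounded interval. Let $\{\phi_k:k\ge0\}$ be a complete orthonormal basis of $L_2(J)$. Put

$$f_n=\sum_{k=0}^{q_n}\hat a_k\phi_k,\qquad \hat a_k=\frac1n\sum_{i=1}^n\phi_k(X_i),\qquad S_n=\int(f_n-f)^2dx .$$

Ghorai [6] proved that

$$(nS_n-\mu_n)/(\sqrt2\,\sigma_n)\xrightarrow{\mathcal L}N(0,1),\tag{1}$$

where $\mu_n$ and $\sigma_n$ are the trace and the Hilbert–Schmidt norm of the covariance matrix of $(\phi_k(X))_{k\le q_n}$. He assumed negligible bias, $\sigma_n\to\infty$ and $\sup_k E\phi_k^4(X)<\infty$. His proof also uses $\sup f<\infty$ and $q_n=O(n^\delta)$ with $\delta<1/3$.

The problem goes back to Bickel and Rosenblatt [1] for kernel estimates, and Viollaz [14] also treated series estimates. The central limit theorems of Hall [9] and de Jong [4] for degenerate quadratic statistics give general sufficient conditions for normality. Robins et al. [12] treated the off-diagonal part of such statistics for Fourier, wavelet and spline kernels with $n\ll q_n\ll n^2$.

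The work closest to ours concerns squared norms of sample means in growing dimension. Peng and Schick [10] gave sufficient conditions for normality. Xu, Zhang and Wu [15] and Fang and Koike [5] bounded the distance to a Gaussian quadratic form under moment conditions, and showed necessity in particular models. Their conditions make the fluctuation of the diagonal terms negligible. For Pearson's statistic, Rempała and Wesołowski [11] obtained normal and Poisson limits.

This paper determines the limit laws of $S_n$ without requiring the diagonal terms to be negligible.

* For bounded $f$ and $q_n=O(n)$, Theorems 1 and 2 identify all limit laws, for every basis and every norming.
* Theorems 3 and 4 give necessary and sufficient conditions for normality and allow unbounded $f$. Theorem 4 uses the norming in (1). It needs only $q_n\to\infty$, $q_n=o(n^2)$ and the finiteness of $\sigma_n$.
* For the cosine basis with $q_n=o(n^2)$ and the Hermite basis with $q_n=O(n^2)$, the error centred at its mean is asymptotically normal for every $f\in L_2$. For the Legendre basis, the norming in (1) can be wrong and stable limits can appear while the estimate is still consistent.

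For unbounded $f$ our results restrict the size of the largest eigenvalue of the covariance matrix relative to the norming. We do not classify the non-normal limits when this eigenvalue is not negligible.

Several tools are borrowed. The martingale decomposition is that of [6] and [9]. Randomisation is used to extract moment bounds from tightness, as in Giné and Zinn [7]. The necessity proof in Theorem 3 adapts the classical observation that Poisson jumps are incompatible with Gaussian tails. The construction in Theorem 2(b) is in the spirit of Doeblin's universal laws.

## 2. Notations and assumptions

Throughout, $n\ge2$, $q_n\to\infty$, and $E\phi_k^2(X)<\infty$ for each $k$. The last condition is automatic for bounded $f$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. We write $E[U;A]=E(U1_A)$. The letter $Z$ denotes a standard normal variable independent of everything else, and $C$ a constant that may change from line to line. Define

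$$a_k=E\phi_k(X),\qquad \Phi_n(x)=(\phi_k(x)-a_k)_{0\le k\le q_n},\qquad d_n(x)=|\Phi_n(x)|^2,$$

$$\Sigma_n=E\,\Phi_n(X)\Phi_n(X)^T,\qquad \Sigma_n(b)=E[\Phi_n(X)\Phi_n(X)^T;\,d_n(X)\le nb],$$

$$\mu_n=\operatorname{tr}\Sigma_n,\qquad \sigma_n=\|\Sigma_n\|_{HS},\qquad \lambda_n=\|\Sigma_n\|,\qquad \beta_n=\sum_{k>q_n}a_k^2 .$$

Parseval's identity gives

$$nS_n=T_n+n\beta_n,\qquad T_n=\frac1n\Big|\sum_{i=1}^n\Phi_n(X_i)\Big|^2,\qquad ET_n=\mu_n .$$

Since $n\beta_n$ is a constant, we state the results for $T_n$. Orthonormality and the Cauchy–Schwarz inequality give

$$\lambda_n\le\sup f,\qquad \mu_n\le(q_n+1)\sup f,\qquad \mu_n^2\le(q_n+1)\sigma_n^2 .\tag{2}$$

Let $b_n>0$ and $c_n$ be norming and centring constants. Each result says which of the following assumptions it uses.

(B1) $d_n(X)/(nb_n)\to0$ in probability.

(B2) $\lambda_n=O(b_n)$.

(B3) $\lambda_n=o(b_n)$.

If $f$ is bounded, $\mu_n=O(n)$ and $b_n\to\infty$, all three hold. All statements below are also valid along subsequences.

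In proofs we rescale and drop the index $n$:

$$\xi_i=\frac{\Phi_n(X_i)}{\sqrt{nb_n}},\qquad Y_i=|\xi_i|^2,\qquad g=\frac{\lambda_n}{b_n},\qquad c=\frac{c_n}{b_n},$$

$$T=T_n/b_n=L+Q,\qquad L=\sum_iY_i,\qquad Q=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$

For $t>0$ put

$$\nu(t)=nP(Y>t),\qquad Y^t=Y1_{\{Y\le t\}},\qquad m_t=nE[\xi;Y\le t],\qquad \eta^t=\xi1_{\{Y\le t\}}-m_t/n,$$

$$\Gamma_t=nE[\xi\xi^T;Y\le t],\qquad G_t=nE\,\eta^t(\eta^t)^T=\Gamma_t-m_tm_t^T/n,$$

$$L_t=\sum_iY_i^t,\qquad Q_t=\sum_{i\ne j}\langle\eta_i^t,\eta_j^t\rangle,\qquad F_t=L_t-EL_t+Q_t,\qquad V_t=\operatorname{Var}F_t .$$

Then $\eta^t$ is centred, $|\eta^t|^2\le4t$, and $0\le G_t\le\Gamma_t\le gI$. Since $m_t=-nE[\xi;Y>t]$, the Cauchy–Schwarz inequality gives $|m_t|^2\le g\nu(t)$. For $s<t$, the matrix $\Gamma_t-\Gamma_s$ is nonnegative, with norm at most $g$ and trace at most $t\nu(s)$. Hence

$$\|\Gamma_t-G_t\|_{HS}\le gP(Y>t),\qquad \|\Gamma_t-\Gamma_s\|_{HS}^2\le g\,t\,\nu(s).\tag{3}$$

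Outside the event $\{\max_iY_i>t\}$, which has probability at most $\nu(t)$,

$$L=L_t,\qquad Q=Q_t+R_t,\qquad\text{where}\quad E|R_t|\le g\{2\nu(t)^{1/2}+\nu(t)\}.\tag{4}$$

Here $R_t=(1-1/n)\{2\langle m_t,\sum_i\eta_i^t\rangle+|m_t|^2\}$.

## 3. Results

We begin with four lemmas, which are proved in the Appendix. The first shows that the condition $\sigma_n\to\infty$ of [6] always holds.

**Lemma 1.** *$\sum_{k,k'\ge0}[\operatorname{Cov}(\phi_k(X),\phi_{k'}(X))]^2=\infty$. In particular, $\sigma_n\to\infty$.*

In the next two lemmas, $(\eta_i,\ell_i)$, $i\le n$, are i.i.d. pairs whose law may depend on $n$. Each $\eta_i$ is a centred vector with $|\eta_i|^2\le B$, and $\ell_i$ is real. We put

$$G=nE\eta\eta^T,\qquad g_0=\|G\|,\qquad h=\|G\|_{HS},\qquad F=\sum_i\ell_i+\sum_{i\ne j}\langle\eta_i,\eta_j\rangle .$$

**Lemma 2.** *If $E\ell=0$ and $|\ell|\le B$, then $V=EF^2=nE\ell^2+2(1-1/n)h^2$. Moreover, with an absolute constant $C$,*

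$$EF^4\le C(V^2+B^2V),\qquad EF^3\ge8(1-1/n)(1-2/n)g_0^3-CBV .$$

**Lemma 3.** *Suppose that $B\to0$ and $g_0\to0$, while $h$ and $nE\min(\ell^2,1)$ stay bounded. Then for every real $s$,*

$$Ee^{isF}-e^{-s^2h^2}Ee^{is\sum_j\ell_j}\to0 .$$

**Lemma 4.** *Assume* (B2) *and $Y=O_P(1)$. Suppose that $T-c$ or $L-c$ is tight. Then:*

(i) *$\sup_n\nu(t)\to0$ as $t\to\infty$;*

(ii) *if $T-c$ is tight, $\|\Gamma_t\|_{HS}$ is bounded in $n$ for every $t$;*

(iii) *under* (B1), *$\nu(t)$ and $n\operatorname{Var}Y^t$ are bounded in $n$ for every $t>0$.*

Our main result compares $T_n$ with

$$T_n^*=\frac1n\sum_{i=1}^nd_n(X_i)+\sqrt2\,\|\Sigma_n(b_n)\|_{HS}\,Z .$$

**Theorem 1.** *Assume* (B1) *and* (B3). *Then $(T_n-c_n)/b_n$ converges in law if and only if $(T_n^*-c_n)/b_n$ does, and the limits coincide.*

PROOF. We have $T_n^*/b_n=L+\sqrt2\|\Gamma_1\|_{HS}Z$. If this variable minus $c$ is tight, then $L-c$ is tight by the symmetry of $Z$, and so $\|\Gamma_1\|_{HS}$ is bounded. Thus, whichever of the two sequences converges, parts (i) and (iii) of Lemma 4 hold and $\|\Gamma_1\|_{HS}$ is bounded.

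Fix $0<\varepsilon<t$. By symmetry of the inner product,

$$Q_t-Q_\varepsilon=\sum_{i\ne j}\langle\eta_i^t-\eta_i^\varepsilon,\ \eta_j^t+\eta_j^\varepsilon\rangle .$$

Here $nE|\eta^t-\eta^\varepsilon|^2\le t\nu(\varepsilon)$, and $n\operatorname{Cov}(\eta^t+\eta^\varepsilon)\le4gI$. Terms with different unordered pairs $\{i,j\}$ are uncorrelated. Since $g\to0$,

$$E(Q_t-Q_\varepsilon)^2\le8gt\nu(\varepsilon)\to0 .$$

Also $E|R_t|\to0$. Using (4) and then letting $t\to\infty$, we obtain $Q-Q_\varepsilon\to0$ in probability for each fixed $\varepsilon$.

Choose $\varepsilon=\varepsilon_n\to0$ so slowly that this remains true and $g\nu(\varepsilon_n)\to0$. By (3), $\|G_\varepsilon-\Gamma_1\|_{HS}\to0$. Apply Lemma 3 with $\eta=\eta^\varepsilon$, $B=4\varepsilon$ and $\ell=Y-EY^1$. This is allowed because

$$nE\min(\ell^2,1)\le n\operatorname{Var}Y^1+\nu(1)=O(1).$$

The lemma shows that the characteristic functions of $T-c$ and $T_n^*/b_n-c$ differ by $o(1)$ at each point. ∎

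This proof uses only that the $\Phi_n(X_i)$ are i.i.d. centred vectors. So Theorem 1 also applies to a finite orthonormal system chosen anew for each $n$.

Let $\mathcal I$ be the class of infinitely divisible laws whose Lévy measure is carried by $(0,\infty)$.

**Theorem 2.** *Let $f$ be bounded.*

(a) *Take any basis and suppose that $\mu_n=O(n)$, which holds if $q_n=O(n)$. For arbitrary $b_n$ and $c_n$, the sequence $(T_n-c_n)/b_n$ converges in law if and only if $b_n\to\infty$ and $(T_n^*-c_n)/b_n$ converges in law. The two limits coincide and belong to $\mathcal I$.*

(b) *There are a complete orthonormal basis, a sequence $q_n\to\infty$ with $q_n=o(n)$, and constants $b_n,c_n$ such that every law in $\mathcal I$ is a subsequential limit of $(T_n-c_n)/b_n$.*

PROOF. (a) Suppose that $(T_n-c_n)/b_n$ converges and that $b_n$ is bounded along a subsequence. Then $T_n-c_n$ is tight along it. Apply Lemma 4 with norming $1$; its hypotheses follow from (2) and $\mu_n=O(n)$. For some fixed $t$ we get

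$$P(d_n(X)>nt)\le1/n,\qquad \|\Sigma_n(t)\|_{HS}=O(1).$$

The first relation implies that each fixed entry of $\Sigma_n(t)$ converges to the corresponding covariance. The second then contradicts Lemma 1.

Hence $b_n\to\infty$. For such $b_n$, (B1) and (B3) hold, and Theorem 1 gives the equivalence.

Along a further subsequence, $L-c$ and $\|\Gamma_1\|_{HS}$ both converge. The variable $L$ is a row sum of nonnegative i.i.d. variables that tend to zero in probability. The limit of $L-c$ therefore lies in $\mathcal I$ ([8], Sections 24–25). Adding an independent normal variable preserves $\mathcal I$.

(b) Consider the laws of

$$y_0+sZ+\sum_{l=1}^ry_lN_l,\tag{5}$$

where $s,y_1,\dots,y_r>0$ and the $N_l$ are independent Poisson variables with means $w_l$. Those with rational parameters are weakly dense in $\mathcal I$. We first obtain a given law (5) from a system depending on $n$.

Choose disjoint sets $J_1,J_2$ of positive finite measure on which $f$ is bounded away from zero. For a set $I$ write $|I|$ for its measure and $p_I=P(X\in I)$. Divide $J_1$ into $\lfloor\sqrt n\rfloor$ cells of equal measure, and put

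$$b_n^2=2s^{-2}\sum_{I\subset J_1}(p_I/|I|)^2 .$$

Then $b_n\asymp n^{1/4}$. For each $l$, select disjoint cells in $J_2$ of measure $1/(y_lnb_n)$ until their total probability first reaches $w_l/n$. This takes $O(b_n)$ cells, and their total probability is $(w_l+o(1))/n$.

Use the orthonormal system formed by the functions $|I|^{-1/2}1_I$ for all these cells. On the cells of type $l$ we have $d_n/(nb_n)\to y_l$ uniformly. Outside the cells in $J_2$ we have $d_n/(nb_n)=O(n^{-3/4})$. Thus (B1) and (B3) hold, and $L$, suitably centred, converges to $y_0+\sum y_lN_l$.

The matrix $\Sigma_n$ equals $\operatorname{diag}(p_I/|I|)$ minus a rank one matrix of norm at most $\int f^2$. Hence $\sqrt2\sigma_n\sim sb_n$. Also

$$\|\Sigma_n-\Sigma_n(b_n)\|_{HS}^2\le\lambda_nE[d_n(X);d_n(X)>nb_n]=O(b_n).$$

Theorem 1 now yields the limit (5).

It remains to place these systems in one basis. List the rational laws (5) as $P_1,P_2,\dots$, each infinitely often. Fix an orthonormal basis $\{e_j\}$ of $L_2(J)$ and put $H_0=\{0\}$. Given $H_{j-1}$, let $H_j$ be spanned by $H_{j-1}$, $e_j$, and the above system for $P_j$ at a sample size $n=n_j>n_{j-1}$.

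The statistic $T_n$ depends only on the span of the system, and it is additive over orthogonal subspaces. By (2), passing from the system to $H_j$ adds a nonnegative term with mean at most $(\dim H_{j-1}+1)\sup f$. This is $o(b_n)$ as $n\to\infty$ with $j$ fixed. We can therefore take $n_j$ so large that $\dim H_j\le n_j^{2/3}$ and the normed statistic is within Lévy distance $1/j$ of $P_j$.

Finally, choose an orthonormal sequence whose first $\dim H_j$ members span $H_j$ for every $j$. It is complete. Take $q_n=\dim H_j-1$ for $n_j\le n<n_{j+1}$. ∎

For normal limits, (B3) can be weakened to (B2).

**Theorem 3.** *Assume* (B1) *and* (B2). *Then $(T_n-c_n)/b_n\xrightarrow{\mathcal L}N(0,1)$ if and only if*

(i) *$nP(d_n(X)>\varepsilon nb_n)\to0$ for every $\varepsilon>0$;*

(ii) *$\|\Sigma_n(b_n)\|=o(b_n)$;*

(iii) *$2\|\Sigma_n(b_n)\|_{HS}^2+n^{-1}\operatorname{Var}\big(d_n(X)1_{\{d_n(X)\le nb_n\}}\big)\sim b_n^2$;*

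(iv) *$c_n-\operatorname{tr}\Sigma_n(b_n)=o(b_n)$.*

PROOF. *Step 1: a reformulation.* Suppose that (i) holds, and choose $\varepsilon=\varepsilon_n\to0$ with $\nu(\varepsilon)\to0$. By (4),

$$T=EL_\varepsilon+F_\varepsilon+o_P(1).\tag{6}$$

The quantities $\|\Gamma_1-G_\varepsilon\|_{HS}$, $nE(Y^1-Y^\varepsilon)$ and $n\operatorname{Var}(Y^1-Y^\varepsilon)$ all tend to zero. Hence (ii)–(iv) are equivalent to

$$\|G_\varepsilon\|\to0,\qquad V_\varepsilon\to1,\qquad c-EL_\varepsilon\to0 .\tag{7}$$

*Step 2: sufficiency.* Apply Lemma 3 with $\eta=\eta^\varepsilon$ and $\ell=Y^\varepsilon-EY^\varepsilon$. Since $|\ell|\le\varepsilon$ and $nE\ell^2$ is bounded,

$$Ee^{is\sum\ell_j}=e^{-s^2nE\ell^2/2}+o(1).$$

Therefore $Ee^{isF_\varepsilon}=e^{-s^2V_\varepsilon/2}+o(1)$, and (6) and (7) give the normal limit.

*Step 3: necessity of* (i). Let $T-c\xrightarrow{\mathcal L}N(0,1)$. Suppose that $\nu(\varepsilon)\ge2\delta$ along a subsequence, for fixed $\varepsilon>0$ and $0<\delta\le1$. By Lemma 4, choose $t>\varepsilon$ with $\sup_n\nu(t)\le\delta$. The law of $X$ has no atoms, so there is a set $A\subset J$ with $P(X\in A)=\delta/n$ on which $\varepsilon<Y\le t$.

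Fix an integer $r$. Let $\zeta_1,\dots,\zeta_r$ be independent of each other and of the sample, each distributed as $\xi$ given $X\in A$. Put

$$U=\sum_{i\le r}\zeta_i,\qquad U_0=\sum_{i\le r}\xi_i,\qquad W=\sum_{i>r}\xi_i,\qquad T^{(r)}=|U+W|^2 .$$

The variable $T^{(r)}$ has the law of $T$ when $r$ observations, at uniformly chosen positions, are conditioned to fall in $A$. Relative to the original law of the sample, this law has density

$$\binom nr^{-1}\Big(\frac n\delta\Big)^r\binom Nr,$$

where $N$ is the number of observations in $A$. We have $E\binom Nr^2\le E4^N\le e^3$. The Cauchy–Schwarz inequality and the normal tail bound give

$$\limsup_nP(|T^{(r)}-c|>x)\le C\,r!\,\delta^{-r}e^{-x^2/4}.$$

The same bound holds for $T$. Taking $x=r\varepsilon/10$, we obtain

$$\lim_{r\to\infty}\limsup_nP(T^{(r)}-T>r\varepsilon/5)=0 .\tag{8}$$

On the other hand, $\operatorname{Cov}W\le gI$ and $U_0\to0$ in probability by (B1). Hence

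$$T^{(r)}-T=|U|^2+2\langle U,W\rangle+o_P(1).$$

We have $E|U|^2\ge\max(r\varepsilon,|EU|^2)$ and $E|U-EU|^4\le48r^2t^2$. So $E|U|^4\le C(t/\varepsilon)^2(E|U|^2)^2$. By the Paley–Zygmund inequality, $P(|U|^2\ge r\varepsilon/2)\ge p$ for some $p>0$ independent of $r$ and $n$. On this event, Chebyshev's inequality gives

$$P\big(2|\langle U,W\rangle|>|U|^2/2\ \big|\ U\big)\le32g/(r\varepsilon).$$

For all large $r$ it follows that $\liminf_nP(T^{(r)}-T>r\varepsilon/5)\ge p/2$. This contradicts (8), so (i) holds.

*Step 4: necessity of* (ii)–(iv). Take $\varepsilon=\varepsilon_n$ as in Step 1. By Lemma 4 and Step 1, $V_\varepsilon$ is bounded. By Lemma 2, $EF_\varepsilon^4$ is bounded. Now (6) shows that $c-EL_\varepsilon$ is bounded, and that the first three moments of $F_\varepsilon+EL_\varepsilon-c$ converge to $0,1,0$. Thus

$$c-EL_\varepsilon\to0,\qquad V_\varepsilon\to1,\qquad EF_\varepsilon^3\to0 .$$

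The third moment bound of Lemma 2, with $B=4\varepsilon\to0$, gives $\|G_\varepsilon\|\to0$. This proves (7). ∎

With the norming of [6] the criterion needs no truncation.

**Theorem 4.** *Suppose that $\mu_n=o(n\sigma_n)$. This holds if $q_n=o(n^2)$, and also if $ES_n$ is bounded. Then*

$$\frac{n(S_n-ES_n)}{\sqrt2\,\sigma_n}\xrightarrow{\mathcal L}N(0,1)\tag{9}$$

*if and only if*

$$\frac{\lambda_n}{\sigma_n}\to0\qquad\text{and}\qquad E\min\left\{\frac{(d_n(X)-\mu_n)^2}{n\sigma_n^2},\ \frac{|d_n(X)-\mu_n|}{\sigma_n}\right\}\to0 .\tag{10}$$

*For bounded $f$ the first condition in* (10) *always holds.*

PROOF. The remarks on the hypothesis and on bounded $f$ follow from (2), Lemma 1 and $ES_n\ge\mu_n/n$.

Take $b_n=\sqrt2\sigma_n$ and $c_n=\mu_n$. Then (B2) holds, and $EY\to0$ gives (B1). Conditions (i) and (iv) of Theorem 3 together are equivalent to

$$nE[Y;Y>\varepsilon]\to0\quad\text{for every }\varepsilon>0 .\tag{11}$$

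Under (11), the nonnegative matrix $\Sigma_n-\Sigma_n(b_n)$ has trace $o(\sigma_n)$. So (ii) becomes $\lambda_n=o(\sigma_n)$, and (iii) becomes

$$n\operatorname{Var}Y^1\to0 .\tag{12}$$

Let $\psi(u)=\min(u^2,|u|)$. The second condition in (10) is equivalent to $nE\psi(Y-EY)\to0$. Since $\psi(u+v)\le4(u^2+|v|)$, it follows from (11) and (12).

Conversely, assume $nE\psi(Y-EY)\to0$. For large $n$ we have $\psi(Y-EY)\ge\frac12\min(\varepsilon/2,1)\,Y$ on $\{Y>\varepsilon\}$, which gives (11). Then

$$n\operatorname{Var}Y^1\le nE(Y^1-EY)^2\le nE\psi(Y-EY)+\nu(1)\to0 ,$$

which is (12). ∎

*Remark.* When (9) holds, (1) is equivalent to Ghorai's bias condition $n\beta_n=o(\sigma_n)$. His fourth moment condition gives $Ed_n^2(X)=O(q_n^2)$. For bounded $f$ it therefore implies (10) whenever $q_n=O(\sqrt n)$, so Theorem 4 contains his theorem.

The hypothesis $\mu_n=o(n\sigma_n)$ cannot be weakened to $O(n\sigma_n)$. Take the uniform density, the Haar basis, $n=2^j$ and $q_n+1=4^j$. Then $d_n\equiv q_n=\sigma_n^2$ and $\lambda_n=1$, so (10) holds. But $T_n$ is Pearson's statistic with $n^2$ equiprobable cells, and its limit is of Poisson type [11].

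We now turn to three classical bases. Put $K_n(x,y)=\sum_{k\le q_n}\phi_k(x)\phi_k(y)$, and note that

$$|d_n(x)^{1/2}-K_n(x,x)^{1/2}|\le\|f\|_2 .\tag{13}$$

The next lemma is also proved in the Appendix.

**Lemma 5.** *Let $\omega>0$ be locally integrable and let $\kappa_n\to\infty$. Suppose that $K_n(x,x)\le C\kappa_n\omega(x)$ and $K_n(x,x)/\kappa_n\to\omega(x)$ a.e. Suppose also that*

$$\iint K_n^2(x,y)(w(x)-w(y))^2dx\,dy=o(\kappa_n)\tag{14}$$

*for every Lipschitz function $w$ with compact support. If $\int f^2\omega<\infty$, then $\sigma_n^2\sim\kappa_n\int f^2\omega$ and $\lambda_n=o(\sigma_n)$.*

In the examples we write $q=q_n$.

**Example 1 (cosines).** *Let $\phi_0=1$ and $\phi_k(x)=\sqrt2\cos k\pi x$ on $[0,1]$. Then* (9) *holds for every density $f\in L_2$ whenever $q=o(n^2)$.*

With $\mathcal D(u)=\frac12+\sum_{k=1}^q\cos k\pi u$ we have $K_n(x,y)=\mathcal D(x-y)+\mathcal D(x+y)$. Hence $|x-y|\,|K_n(x,y)|\le1$, and Lemma 5 applies with $\kappa_n=q$ and $\omega=1$.

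Up to an additive constant, $d_n(x)=\mathcal D(2x)-2Ef_n(x)$. This function has supremum norm $O(q)$ and $L_2$ norm $O(q^{1/2})$. The inequality $Eu^2(X)\le\|u\|_\infty\|u\|_2\|f\|_2$ gives

$$\operatorname{Var}d_n(X)=O(q^{3/2})=o(n\sigma_n^2).$$

So (10) holds.

**Example 2 (Hermite functions).** *For the Hermite basis on the line,* (9) *holds for every density $f\in L_2$ whenever $q=O(n^2)$. This is the whole range in which $ES_n$ is bounded.*

Mehler's formula gives $\sum_kr^k\phi_k^2(x)\le\{\pi(1-r^2)\}^{-1/2}$ for $0<r<1$. Taking $r=q/(q+1)$ yields $K_n(x,x)\le C\sqrt q$. Uniformly on compact sets ([13], Section 8.22),

$$\phi_k(x)=\pi^{-1/2}(2/k)^{1/4}\{\cos(\sqrt{2k+1}\,x-k\pi/2)+O(k^{-1/2})\}.$$

Summing the squares in consecutive pairs gives $K_n(x,x)\sim\kappa_n:=\sqrt{2q}/\pi$.

Let $w$ be Lipschitz and supported in a compact interval $I$. Then

$$(w(x)-w(y))^2\le C(x-y)^2\Big\{\frac{1_I(x)}{1+y^2}+\frac{1_I(y)}{1+x^2}\Big\}.$$

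By the Christoffel–Darboux formula, the integral in (14) is at most

$$Cq\int_I(\phi_q^2+\phi_{q+1}^2)\,dx\int\frac{\phi_q^2+\phi_{q+1}^2}{1+y^2}\,dy=q\cdot O(q^{-1/2})\cdot o(1).$$

So Lemma 5 applies with $\omega=1$. By (13), $d_n/\kappa_n\to1$ boundedly. Hence $\mu_n\sim\kappa_n$ and $\operatorname{Var}d_n(X)=o(\kappa_n^2)$. Both claims follow, since $q=O(n^2)$ is equivalent to $\kappa_n=O(n)$.

**Example 3 (Legendre polynomials).** *Let $\phi_k=(k+\frac12)^{1/2}P_k$ on $[-1,1]$ and $q=O(n)$. Let $0\le\gamma<1/4$. Suppose that $(1-x^2)^\gamma f(x)$ is bounded and has limits at $\pm1$ whose sum $f_*$ is positive. Put*

$$\omega(x)=\frac1{\pi\sqrt{1-x^2}},\qquad \tau^2=2\int f^2\omega,\qquad \alpha=2(1-\gamma).$$

(a) *If $\gamma=0$, then $(T_n-\mu_n)/b_n\xrightarrow{\mathcal L}N(0,1)$ with*

$$b_n^2=\tau^2q+\frac{f_*}{2\pi^2}\,\frac{q^2\log n}{n}.$$

*Thus* (9) *holds if and only if $q\log n=o(n)$. If $q\log n/n\to\infty$, then $\operatorname{Var}T_n\sim2b_n^2$, so even the exact standard deviation is the wrong norming.*

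(b) *If $\gamma>0$, put $r_n=qn^{1/\alpha-1}$ and $b_n^2=\tau^2q+r_n^2$. If $r_n/b_n\to\rho$, then*

$$(T_n-\mu_n)/b_n\xrightarrow{\mathcal L}\sqrt{1-\rho^2}\,Z+\rho Z_\alpha .$$

*Here $Z_\alpha$ is centred and $\alpha$-stable, and its Lévy measure is carried by $(0,\infty)$ with tail $f_*(\pi y)^{-\alpha}/\alpha$. Thus $S_n$ is asymptotically normal under some norming if and only if $q=o(n^{(1-2\gamma)/(1-\gamma)})$.*

To prove this, write $x=\cos\theta$. Theorems 7.3.3 and 8.21.13 of [13] give $\phi_k^2\le3\omega$ and, uniformly in $x$ and $k\ge1$,

$$\phi_k^2=\omega\{1+\sin((2k+1)\theta)+O(\min(1,\omega/k))\}.$$

Summation yields $K_n(x,x)/\omega=q+O(\omega\{1+\log^+(q/\omega)\})$. Together with $|P_k|\le1$ and (13), this gives

$$d_n\le Cq\min(\omega,q),\qquad \frac{d_n}{q\omega}\to1\ \text{ uniformly on }\{\omega\le u_n\}\text{ if }u_n=o(q).\tag{15}$$

The Christoffel–Darboux formula gives $\iint K_n^2(x,y)(x-y)^2dx\,dy\le2$. Lemma 5 therefore applies with $\kappa_n=q$, so $2\sigma_n^2\sim\tau^2q$ and $\lambda_n=o(\sqrt q)$. Since also $\mu_n=O(q)$, (B1) and (B3) hold in both cases.

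From now on $\omega$ and $d_n$ are evaluated at $X$. Direct integration gives $P(\omega>u)\sim f_*(\pi u)^{-\alpha}/\alpha$ as $u\to\infty$. By (15), for each $\varepsilon>0$,

$$E[d_n;d_n>\varepsilon nb_n]\le C_\varepsilon\,q\,(nb_n/q)^{1-\alpha}.\tag{16}$$

*Case* (a). The right side of (16) is $O(b_n/\log n)$. This proves (i) and (iv) of Theorem 3 with $c_n=\mu_n$, and shows that $\|\Sigma_n-\Sigma_n(b_n)\|_{HS}=o(b_n)$. Condition (ii) follows from (B3). Since $\mu_n^2=o(nb_n^2)$, condition (iii) reduces to

$$E[d_n^2;d_n\le nb_n]=\frac{f_*}{2\pi^2}q^2\log n+o(nb_n^2).\tag{17}$$

When $q\le n/\log^2n$, the left side and the leading term are both $O(q^2\log n)=o(nq)$, so (17) holds.

When $q>n/\log^2n$, put $u=nb_n/q$. Then $\log u\sim\frac12\log n$ and $u=o(q)$. The set $\{\omega>u/2\}$ contributes at most $(nb_n)^2P(\omega>u/2)=O(q^2)$. By (15), the rest is asymptotic to

$$q^2E[\omega^2;\omega\le u/2]\sim q^2f_*\pi^{-2}\log u .$$

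This proves (17).

If $q\log n/n\to\infty$, split $Ed_n^2$ at $\omega=q/\log n$. By (15), the lower part is asymptotic to $q^2f_*\pi^{-2}\log n$, and the upper part is $O(q^2\log\log n)$. Since $\operatorname{Var}T_n=n^{-1}\operatorname{Var}d_n+2(1-1/n)\sigma_n^2$, we get $\operatorname{Var}T_n\sim2b_n^2$.

*Case* (b). The right side of (16) equals $C_\varepsilon b_n(r_n/b_n)^\alpha=O(b_n)$. Hence

$$\|\Sigma_n-\Sigma_n(b_n)\|_{HS}^2=O(\lambda_nb_n)=o(b_n^2),$$

and $\sqrt2\|\Sigma_n(b_n)\|_{HS}/b_n\to\sqrt{1-\rho^2}$.

Let $\Delta=d_n/q-\omega$, and split $n^{-1/\alpha}\sum_i(\Delta(X_i)-E\Delta)$ at $\omega=Rn^{1/\alpha}$. The upper part has $L_1$ norm at most $CR^{1-\alpha}$. The lower part has variance at most $C\delta_n^2R^{2-\alpha}$, where $\delta_n$ is the supremum of $|\Delta|/\omega$ on $\{\omega\le Rn^{1/\alpha}\}$. By (15), $\delta_n$ is bounded, so the sum is $O_P(1)$.

If $\rho>0$, then $n^{2-2/\alpha}=O(q)$. Since $\alpha>3/2$, this implies $n^{1/\alpha}=o(q)$. Then $\delta_n\to0$ by (15), and the sum is $o_P(1)$.

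The classical stable limit theorem [8] gives $n^{-1/\alpha}\sum_i(\omega(X_i)-E\omega)\xrightarrow{\mathcal L}Z_\alpha$. For every $\rho$ we conclude that

$$\frac1{nb_n}\sum_i(d_n(X_i)-\mu_n)\xrightarrow{\mathcal L}\rho Z_\alpha ,$$

and Theorem 1 gives the stated limit. The last assertion follows by passing to subsequences and using convergence of types, because $r_n^2=o(q)$ is equivalent to $q=o(n^{(1-2\gamma)/(1-\gamma)})$.

## Appendix

PROOF OF LEMMA 1. Suppose that the sum is finite. Since $\sum a_k^2<\infty$, the matrix $(E\phi_k(X)\phi_{k'}(X))$ defines a Hilbert–Schmidt operator $H$ on $L_2(J)$. For finite combinations $u$ of the $\phi_k$ we have $\int u^2f=\langle Hu,u\rangle$. By Fatou's lemma, $\int u^2f\le\langle Hu,u\rangle$ for all $u\in L_2(J)$.

Choose $\varepsilon>0$ such that $\{f>\varepsilon\}$ has positive measure, and an infinite orthonormal sequence $u_j$ supported in this set. Then $\langle Hu_j,u_j\rangle\ge\varepsilon$ for all $j$, which contradicts the compactness of $H$. ∎

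PROOF OF LEMMA 2. Let $\mathcal F_j$ be generated by the first $j$ pairs. Put $W_j=\sum_{i\le j}\eta_i$ and $D_j=2\langle\eta_j,W_{j-1}\rangle$. The $D_j$ are martingale differences, and their sum is $M=\sum_{i\ne j}\langle\eta_i,\eta_j\rangle$. Their conditional variances are

$$v_j=\frac4nW_{j-1}^TGW_{j-1},\qquad \bar v_j=Ev_j=\frac{4(j-1)h^2}{n^2}.$$

So $EM^2=2(1-1/n)h^2$. As $M$ is uncorrelated with $\Lambda=\sum\ell_i$, the formula for $V$ follows. In particular $h^2\le V$.

Write $w_{ij}=\langle\eta_i,\eta_j\rangle$. Then

$$Ew_{12}^2=h^2/n^2,\qquad Ew_{12}^4\le B^2h^2/n^2,\qquad E(\eta^TG\eta)^2\le Bg_0h^2/n .$$

Conditioning on $\eta_j$ gives $ED_j^4\le16\{nEw_{12}^4+3E(\eta^TG\eta)^2\}$. Separating diagonal and off-diagonal terms gives

$$\operatorname{Var}(W_{j-1}^TGW_{j-1})\le nE(\eta^TG\eta)^2+2\operatorname{tr}G^4 .$$

Therefore

$$\sum_jED_j^4\le16(B^2+3Bg_0)h^2,\qquad \sum_j(\operatorname{Var}v_j)^{1/2}\le4(Bg_0+2g_0^2)^{1/2}h .\tag{a1}$$

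These bounds do not involve $\ell$.

The Burkholder–Rosenthal inequality ([3], Theorem 21.1) states that

$$EM^4\le C\Big\{E\Big(\sum_jv_j\Big)^2+\sum_jED_j^4\Big\}.$$

By (a1) and $g_0\le h$, we get $EM^4\le C(h^4+B^2h^2)$. Also $E\Lambda^4\le B^2V+3V^2$. This proves the fourth moment bound.

In the expansion of $EF^3$, a product has mean zero unless each index in it occurs at least twice. Hence

$$E\Lambda^3=nE\ell^3,\qquad E\Lambda^2M=2n(n-1)|E\ell\eta|^2\ge0,\qquad E\Lambda M^2=4n(n-1)E\ell_1w_{12}^2,$$

$$EM^3=4n(n-1)Ew_{12}^3+8n(n-1)(n-2)n^{-3}\operatorname{tr}G^3 .$$

The terms containing $E\ell^3$, $E\ell_1w_{12}^2$ and $Ew_{12}^3$ are at most $CBV$ in absolute value. Since $\operatorname{tr}G^3\ge g_0^3$, the third moment bound follows. ∎

PROOF OF LEMMA 3. We keep the notation above, and allow constants to depend on $s$. Put $u_j=e^{is\ell_j}-1$ and $\chi=Ee^{is\ell}$. Then $nE|u_1|^2\le C$. Taylor's formula in $D_j$ gives

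$$\begin{aligned}E\big|E(e^{is(\ell_j+D_j)}\mid\mathcal F_{j-1})-\chi e^{-s^2\bar v_j/2}\big|\le C\big\{&E|E(u_jD_j\mid\mathcal F_{j-1})|+E|v_j-\bar v_j|+E|u_j|D_j^2\\&+E|D_j|^3+|\chi-1|\bar v_j+\bar v_j^2\big\}.\end{aligned}\tag{a2}$$

We show that the right side, summed over $j$, tends to zero.

The conditional mean in the first term equals $2z^TW_{j-1}$, where $z=Eu_1\eta_1$. By the Cauchy–Schwarz inequality,

$$|z|^2\le(g_0/n)E|u_1|^2\le Cg_0/n^2,\qquad E|z^TW_{j-1}|^2\le g_0|z|^2 .$$

So the first terms sum to $O(g_0)$. The second terms sum to $o(1)$ by (a1). The third and fourth terms sum to at most

$$\Big\{(nE|u_1|^2)^{1/2}+\Big(\sum_j\bar v_j\Big)^{1/2}\Big\}\Big(\sum_jED_j^4\Big)^{1/2},$$

which tends to zero by (a1). The last two sum to $O(n^{-1/2})$.

Let $E_j=E\exp\{is\sum_{k\le j}(\ell_k+D_k)\}$, with $E_0=1$. Then $|E_j-\chi e^{-s^2\bar v_j/2}E_{j-1}|$ is at most the left side of (a2). Since $|\chi e^{-s^2\bar v_j/2}|\le1$, iteration gives

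$$E_n-\chi^n\exp\Big(-\frac{s^2}2\sum_j\bar v_j\Big)\to0 .$$

As $\sum_j\bar v_j=2(1-1/n)h^2$, this is the assertion. ∎

PROOF OF LEMMA 4. We treat the case in which $T-c$ is tight. If instead $L-c$ is tight, the same argument applies with $U_i$, $Q_t$ and $R_t$ replaced by zero.

(i) Let $(\xi_i')$ be an independent copy of $(\xi_i)$, put $Y_i'=|\xi_i'|^2$, and let $e_i$ be independent random signs. Form $\tilde T$ as $T$, using $\xi_i$ if $e_i=1$ and $\xi_i'$ if $e_i=-1$. Then $\tilde T$ has the law of $T$.

Given both samples, $p=\tilde T-c$ is a multilinear polynomial of degree at most two in the signs. Its coefficient of $e_i$ is

$$A_i=\tfrac12(Y_i-Y_i')+\langle U_i,\xi_i-\xi_i'\rangle,\qquad U_i=\tfrac12\sum_{j\ne i}(\xi_j+\xi_j').$$

For such polynomials, Bonami's inequality [2] states that $E_ep^4\le81(E_ep^2)^2$. By the Paley–Zygmund inequality, $P_e(p^2\ge E_ep^2/2)\ge1/324$. Since $E_ep^2\ge\max_iA_i^2$,

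$$P(\max_iA_i>t/8)\le324\,P(|T-c|>t/12).\tag{a3}$$

Choose $t_0$ such that $P(Y\le t_0)\ge1/2$ for all $n$. Let $t\ge\max(2t_0,\,256\sup_ng)$, and put

$$B_i=\{Y_i>t,\ Y_i'\le t_0\},\qquad \rho=nP(B_1)\ge\nu(t)/2 .$$

On $B_i$, the first term of $A_i$ is at least $Y_i/4$. Given $(\xi_i,\xi_i')$, the second term is centred, with variance at most $2gY_i$ on $B_i$. By Chebyshev's inequality, $P(A_i>t/8\mid B_i)\ge1-128g/t\ge1/2$ whenever $\rho>0$.

Let $N$ be the number of $i$ for which $B_i$ occurs and $A_i>t/8$. Then $EN\ge\rho/2$. Also $EN^2\le\rho+\rho^2$, because $N$ is at most the binomial variable $\sum1_{B_i}$. Hence $P(N\ge1)\ge\rho/\{4(1+\rho)\}$. By (a3),

$$\frac{\nu(t)}{2+\nu(t)}\le1296\,P(|T-c|>t/12),$$

and (i) follows from tightness.

(ii) Suppose that $V_t\ge t^2$. By Lemma 2 with $B=4t$, we have $E(F_t-y)^4\le C\{E(F_t-y)^2\}^2$ for every real $y$. The Paley–Zygmund inequality gives

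$$P(|F_t-y|^2\ge V_t/2)\ge p_0$$

with an absolute constant $p_0>0$. Take any $t$ so large that $\sup_n\nu(t)\le p_0/2$. By (4), with $y=c-EL_t$,

$$P\big(|T-c|+|R_t|\ge(V_t/2)^{1/2}\big)\ge p_0/2 .$$

Both $T-c$ and $R_t$ are tight, so $V_t$ is bounded in $n$. Thus $n\operatorname{Var}Y^t$ and $\|G_t\|_{HS}$ are bounded for all large $t$. Assertion (ii) follows from (3) and the monotonicity of $\|\Gamma_t\|_{HS}$ in $t$.

(iii) Fix $s>0$ and a large $t>s$. By (B1), $EY^t\to0$. For large $n$, Chebyshev's inequality gives

$$\nu(s)\le\nu(t)+\frac{n\operatorname{Var}Y^t}{(s-EY^t)^2}=O(1).$$

Finally, $n\operatorname{Var}Y^s\le2n\operatorname{Var}Y^t+2t^2\nu(s)=O(1)$. ∎

PROOF OF LEMMA 5. Define

$$B_n(u,v)=\kappa_n^{-1}\iint K_n^2(x,y)u(x)v(y)\,dx\,dy .$$

Since $\int K_n^2(x,y)\,dy=K_n(x,x)$, the Cauchy–Schwarz inequality shows that these forms are uniformly bounded on $L_2(\omega\,dx)$. For $w$ as in (14),

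$$B_n(w,w)=\kappa_n^{-1}\int w^2(x)K_n(x,x)\,dx+o(1)\to\int w^2\omega .$$

Such functions are dense in $L_2(\omega\,dx)$, so $B_n(f,f)\to\int f^2\omega$.

With $a=(a_k)_{k\le q_n}$ we have $\kappa_nB_n(f,f)=\|\Sigma_n+aa^T\|_{HS}^2$ and $|a|\le\|f\|_2$. Hence $\sigma_n^2\sim\kappa_n\int f^2\omega$.

Let $u$ be a unit vector in the span of $\phi_0,\dots,\phi_{q_n}$. Then $u^2(x)\le K_n(x,x)$. For every $R>0$,

$$\int u^2f\le R+\Big(\int_{\{f>R\}}u^2f^2\Big)^{1/2}\le R+\Big(C\kappa_n\int_{\{f>R\}}f^2\omega\Big)^{1/2}.$$

The right side bounds $\lambda_n$. Letting $n\to\infty$ and then $R\to\infty$ gives $\lambda_n=o(\kappa_n^{1/2})=o(\sigma_n)$. ∎

## References

[1] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates, *Ann. Statist.*, **1**, 1071–1095.

[2] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier*, **20**, 335–402.

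[3] Burkholder, D. L. (1973). Distribution function inequalities for martingales, *Ann. Probab.*, **1**, 19–42.

[4] de Jong, P. (1987). A central limit theorem for generalized quadratic forms, *Probab. Theory Related Fields*, **75**, 261–277.

[5] Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls, arXiv:2009.00339.

[6] Ghorai, J. (1980). Asymptotic normality of a quadratic measure of orthogonal series type density estimate, *Ann. Inst. Statist. Math.*, **32**, 341–350.

[7] Giné, E. and Zinn, J. (1994). A remark on convergence in distribution of U-statistics, *Ann. Probab.*, **22**, 117–125.

[8] Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, Cambridge, Mass.

[9] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14**, 1–16.

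[10] Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension, *J. Multivariate Anal.*, **164**, 22–39.

[11] Rempała, G. A. and Wesołowski, J. (2016). Double asymptotics for the chi-square statistic, *Statist. Probab. Lett.*, **119**, 317–325.

[12] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators, *Stochastic Process. Appl.*, **126**, 3733–3759.

[13] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.

[14] Viollaz, A. J. (1980). Asymptotic distribution of $L_2$ norms of the deviations of density function estimates, *Ann. Statist.*, **8**, 322–346.

[15] Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.
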